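# Subquadratic simulation of Gaussian fields in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Gaussian field with a Matérn, powered exponential or similar isotropic covariance, restricted to $d$ arbitrary sites in $\mathbb R^q$. Kahalé's Markov chain simulates it with Wasserstein error $\epsilon\sqrt d$ using $O(d^2/\epsilon^2)$ covariance evaluations. Known subquadratic methods have a cost exponential in $q$, or need assumptions on the sites. We give a method that reaches the same error in time $d^{1.686}\epsilon^{-1.372}$ and storage $d/\epsilon^2$, up to factors polynomial in $q$ and $\ln(d/\epsilon)$. Nothing is assumed about the sites or the spectrum. When the model has a nugget, the method reaches any fixed *total variation* error in time $d^{1.99}q^{O(1)}$, which is less than the size of the covariance matrix when $q=d^{o(1)}$. The construction applies to all entrywise products of low-rank covariance matrices. It also yields a subquadratic algorithm for the kriging equations.

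## 1 Introduction

Spatial statistics, computer experiments and Bayesian optimization all require samples of a Gaussian field at scattered sites $s_1,\dots,s_d\in\mathbb R^q$. In the last two applications, $q$ is the number of input variables and can be large. The usual model is $N(0,V)$, where

$$V=\lambda I+(1-\lambda)\big(\varphi(\|s_i-s_j\|)\big)_{1\le i,j\le d}\tag{1.1}$$

and $\lambda\in[0,1]$ is the nugget. By a theorem of Schoenberg (1938), a continuous correlation function $\varphi$ is valid in every dimension if and only if

$$\varphi(r)=\int e^{-\tau r^2}\mu(d\tau)\tag{1.2}$$

for a probability measure $\mu$ on $[0,\infty)$. We fix such a $\varphi$ and assume that $\int(\tau^a+\tau^{-a})\,\mu(d\tau)<\infty$ for some $a>0$. This covers the Matérn, powered exponential, squared exponential and rational quadratic models. For these, $\mu$ is respectively an inverse gamma law, a positive stable law, a point mass and a gamma law.

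Kahalé (2019) showed how to avoid factoring $V$. His Markov chain reads one column of $V$ per step and stores $O(d)$ numbers. After $n$ steps, its law is within $d/\sqrt n$ of $N(0,V)$ in the quadratic Wasserstein distance $\mathcal W_2$, whatever the spectrum of $V$. A sample has root mean square norm $\sqrt d$, so a relative error $\epsilon$ costs $O(d^2/\epsilon^2)$ covariance evaluations. Scattered spatial data are a main application of that chain. But the matrix (1.1) is described by only $dq$ numbers, and one may ask whether quadratic time is needed.

For small $q$ it often is not. Circulant embedding (Wood and Chan 1994) handles grids. Hierarchical matrices (Feischl, Kuo and Sloan 2018) and sparse factorizations (Schäfer, Sullivan and Owhadi 2021) handle scattered sites, with cost bounds exponential in $q$. For large $q$, the available approaches are quadratic in the worst case:

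- Krylov samplers (Chow and Saad 2014, Pleiss et al. 2020) multiply $V$ by vectors. Under the strong exponential time hypothesis, even one high-precision product takes $d^{2-o(1)}$ time for the squared exponential model when $q/\ln d\to\infty$ (Alman et al. 2020, Aggarwal and Alman 2022).
- Random features and Nyström methods (Rahimi and Recht 2007, Musco and Musco 2017, Ahle et al. 2020, Mahabadi, Silwal and Wagner 2026) compute $n$ features at each site. Unless the spectrum of $V$ decays, $n$ must be of order $d$.
- Subquadratic approximate products are known when the sites have a small diameter (Aggarwal and Alman 2022), when the vector is non-negative (Backurs et al. 2021), or when the entries of the matrix sum to $O(d)$ (Indyk et al. 2025).

This paper gives a sampler that is subquadratic for all configurations of sites, with a polynomial dependence on $q$. To our knowledge it is the first one, in either the Wasserstein or the total variation distance.

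Let $\omega\in(2,3)$ be such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One can take $\omega=2.372$ (Vassilevska Williams et al. 2024). Our main result, Theorem 5.1, has two parts.

- For any $\lambda\ge0$, Wasserstein error $\epsilon\sqrt d$ is reached in time $d^{(\omega+1)/2}\epsilon^{1-\omega}$ and storage $d/\epsilon^2$, up to factors polynomial in $q$ and $\ln(d/\epsilon)$.
- For $\lambda>0$, total variation error $\delta$ is reached in time $d^{1.99}(q/\lambda\delta)^{O(1)}$.

Strassen's algorithm is enough to make the first exponent smaller than 2. With the bound $9/4$ on the matrix multiplication exponent announced by OpenAI (2026), the two exponents come arbitrarily close to $13/8$ and $31/16$. Our theorems do not depend on that bound.

The method rests on the following observation. Let $y_i,w_i\in\mathbb R^k$, and let $G$ be a $k\times k$ matrix of independent standard Gaussian variables. Then

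$$X_i=y_i^TGw_i,\qquad 1\le i\le d,\tag{1.3}$$

is a Gaussian vector whose covariance can have rank $\min(d,k^2)$. Yet all its coordinates are obtained in $O(dk^{\omega-1})$ operations. We show that $N(0,V)$ is close to the law of a short sum of such vectors, with random $y_i$ and $w_i$.

Section 2 describes the construction for entrywise products of low-rank matrices. Section 3 bounds its Wasserstein error by about $d/k$, which is the bound for $k^2$ steps of Kahalé's chain. Section 4 bounds its total variation error by about $d^{3/2}/(\lambda k^2)$. Section 5 treats the model (1.1), and Section 6 gives applications. The more routine proofs are collected in the appendices.

Several ingredients have precedents. Nüsken and Ziegler (2004) use fast matrix products to evaluate a bivariate polynomial at many points. Our decomposition is modelled on tensor-train truncation (Oseledets 2011), except that we keep the truncated parts. Treating a dominant subspace exactly and the rest at random is the principle of Hutch++ (Meyer et al. 2021). Tensor products are compressed by successive random maps in Ahle et al. (2020) and Ma and Solomonik (2022). Lemma 4.2 is related to total variation limit theorems for products of Gaussian matrices (Li and Woodruff 2021) and for masked Wishart matrices (Brennan, Bresler and Huang 2021). What is new here is an exact decomposition in which every compression is flanked by two factors of small spectral norm, together with the error bounds that this makes possible.

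## 2 Motivation, notation and general properties

Arithmetic operations, comparisons, elementary functions, and draws of uniform or Gaussian variables have unit cost. The letter $C$ denotes absolute constants. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\le$ the positive semi-definite order, and $\circ$ the entrywise product. We often use Schur's theorem: if $A\le A'$ and $Z\ge0$, then $A\circ Z\le A'\circ Z$.

A *family* $x$ of *width* $p$ is a sequence $x_1,\dots,x_d\in\mathbb R^p$. We identify it with the $d\times p$ matrix with rows $x_i^T$, and set

$$\Gamma(x)=xx^T,\qquad \rho(x)=\max_i\|x_i\|^2,\qquad \sigma(x)=\|\Gamma(x)\|.$$

We write $x\otimes z$ for the family $(x_i\otimes z_i)$, $Sx$ for the family $(Sx_i)$, and $\mathbf 1$ for the family of width one whose elements equal 1. By Schur's theorem,

$$\Gamma(x\otimes z)=\Gamma(x)\circ\Gamma(z),\qquad \sigma(x\otimes z)\le\min\big(\rho(x)\sigma(z),\,\sigma(x)\rho(z)\big).\tag{2.1}$$

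**Definition 2.1.** Let $B\ge\max(2,\ln d)$ be an integer. A matrix $K$ has *product size* $B$ if it is given as a sum of at most $B$ matrices $\Gamma(a^1\otimes\cdots\otimes a^L)$, with $1\le L\le B$. Each family $a^l$ must have width at most $B$ and satisfy $\rho(a^l)\le1$, and each vector $a^l_i$ must be computable in $B^{O(1)}$ operations.

In Sections 2 to 4, $K$ has product size $B$, and $k$ is an even integer with

$$256B^3\le k\le d.\tag{2.2}$$

A tensor product may have width $B^B$, so it must be compressed before (1.3) can be used. Suppose that $x\otimes z$ is replaced with $Sx\otimes z$, where $S$ is a random map into $\mathbb R^k$. The error on $\Gamma(x)$ is then multiplied entrywise by $\Gamma(z)$, and is harmless if $\sigma(z)$ is small. We therefore begin by producing factors with small $\sigma$.

To *split* a family $b$, draw a $d\times k$ standard Gaussian matrix $\Omega$, and let the columns of $Q$ be an orthonormal basis of the range of $b^T\Omega$. The *head* of $b$ is the family $t_i=Q^Tb_i$, which has width at most $k$. Its *remainder* is the family $u_i=b_i-QQ^Tb_i$.

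**Lemma 2.1.** *If $\rho(b)\le1$, then $\Gamma(b)=\Gamma(t)+\Gamma(u)$ and $\rho(t),\rho(u)\le1$. Moreover, $\sigma(u)\le Cd/k$ with probability at least $1-6e^{-k/2}$, and $\mathrm E\,\sigma(u)\le Cd/k$.*

*Proof.* The first assertions hold because $QQ^T$ is an orthogonal projection. If $b$ has rank at most $k$, then $u=0$ almost surely.

Otherwise, apply Halko, Martinsson and Tropp (2011, Corollary 10.9) with target rank and oversampling both equal to $k/2$. It states that, with probability at least $1-6e^{-k/2}$,

$$\|u\|\le C\big(\varsigma+k^{-1/2}\|b\|_F\big),$$

where $\varsigma$ is the $(k/2+1)$-th singular value of $b$. We have $\varsigma^2\le2\|b\|_F^2/k$ and $\|b\|_F^2\le d$, which gives the bound on $\sigma(u)$. The bound on its expectation follows because $\sigma(u)\le d$ always. ∎

**Lemma 2.2.** *Using at most $2B^2$ splits, $K$ can be written exactly as a sum of at most $2B^3$ matrices of the form*

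$$\Gamma(u\otimes b^1\otimes\cdots\otimes b^n\otimes w),\qquad 0\le n\le B.\tag{2.3}$$

*The $b^j$ are among the input families. The families $u$ and $w$ have width at most $kB$ and satisfy $\rho(u),\rho(w)\le1$. Whenever $n\ge1$, both $u$ and $w$ are remainders. The sum $N$ of the lengths $n$ of all terms is at most $B^4$.*

*Proof.* Consider one product $a^1\otimes\cdots\otimes a^L$. Set $t^0=\mathbf 1$. For $l=1,\dots,L$, split $t^{l-1}\otimes a^l$ into a head $t^l$ and a remainder $u^l$. By Lemma 2.1 and induction on $j$,

$$\Gamma(a^1\otimes\cdots\otimes a^{j-1})=\Gamma(t^{j-1})+\sum_{l<j}\Gamma(u^l\otimes a^{l+1}\otimes\cdots\otimes a^{j-1}).\tag{2.4}$$

Now proceed from the other end. Set $\bar t^{L+1}=\mathbf 1$. For $j=L,\dots,1$, split $a^j\otimes\bar t^{j+1}$ into a head $\bar t^j$ and a remainder $w^j$. In the same way,

$$\Gamma(a^1\otimes\cdots\otimes a^L)=\Gamma(\bar t^1)+\sum_{j=1}^L\Gamma(a^1\otimes\cdots\otimes a^{j-1})\circ\Gamma(w^j).$$

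By (2.4), the right side equals

$$\Gamma(\mathbf 1\otimes\bar t^1)+\sum_j\Gamma(t^{j-1}\otimes w^j)+\sum_{l<j}\Gamma(u^l\otimes a^{l+1}\otimes\cdots\otimes a^{j-1}\otimes w^j).$$

These are at most $2L^2$ terms, of total length at most $L^3$. It remains to sum over the products that make up $K$. ∎

**The algorithm.** Compute the decomposition of Lemma 2.2. For each term (2.3), set $y^0=u$ and

$$y^j=S_j(y^{j-1}\otimes b^j),\qquad 1\le j\le n,\tag{2.5}$$

where $S_j$ has $k$ rows and independent $N(0,1/k)$ entries. Draw a standard Gaussian matrix $G$ for each term, and output

$$X_i=\sum_{\text{terms}}(y_i^n)^TGw_i,\qquad 1\le i\le d.\tag{2.6}$$

Every matrix $S_j$ and $G$ is drawn afresh. Conditionally on everything except the matrices $G$, we have $X\sim N(0,\widehat K)$, where

$$\widehat K=\sum_{\text{terms}}\Gamma(y^n\otimes w).$$

**Lemma 2.3.** *The algorithm can be run in time $B^{O(1)}dk^{\omega-1}$ with storage $O(d)+B^{O(1)}k^2$. If $k\ge d^{3/4}$, it can also be run in time $B^{O(1)}d^{1.9895}(k/d^{3/4})^3$.*

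For the analysis, we perform the $N$ compressions (2.5) one at a time, term after term. This defines matrices

$$K=K_0,\ K_1,\ \dots,\ K_N=\widehat K,$$

each of which is a sum of Gram matrices. Step $m$ replaces one summand $\Gamma(x\otimes z)$ of $K_{m-1}$ with $\Gamma(Sx\otimes z)$, where

$$x=y^{j-1}\otimes b^j,\qquad z=b^{j+1}\otimes\cdots\otimes b^n\otimes w,\qquad S=S_j.$$

The families $x$ and $z$ are determined before $S$ is drawn. The family $z$ is never computed.

**Lemma 2.4.** *At every step, $\rho(z)\le1$ and $\mathrm E(\rho(x)\sigma(z))\le Cd/k$. With probability at least $1-d^{-4}$, all steps satisfy*

$$\rho(x)\le2,\qquad \sigma(x)\le\beta,\qquad \sigma(z)\le\beta,\tag{2.7}$$

*where $\beta=CB^2d/k$.*

## 3 Upper bound on the Wasserstein distance

We first study one compression. Fix families $x$ and $z$, and let

$$Z=\Gamma(z),\qquad A=\Gamma(x\otimes z),\qquad \widehat A=\Gamma(Sx\otimes z).$$

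Write the rows of $S$ as $g_j^T/\sqrt k$, where $g_1,\dots,g_k$ are independent standard Gaussian vectors. Let $D_j$ be the diagonal matrix with diagonal $xg_j\sim N(0,\Gamma(x))$. Then

$$\widehat A=\frac1k\sum_{j=1}^kD_jZD_j,\qquad \mathrm E\,\widehat A=A.\tag{3.1}$$

**Lemma 3.1.** *We have*

$$\mathrm E\,\mathcal W_2^2\big(N(0,A),N(0,\widehat A)\big)\le\frac{2d\,\rho(x)\sigma(z)}{k}.$$

*Proof.* Let $P=\Gamma(x)$, and let $P_0$ be its diagonal part. If $\zeta\sim N(0,P)$, then

$$\mathrm E(\zeta_a\zeta_c^2\zeta_b)=P_{ab}P_{cc}+2P_{ac}P_{cb}.$$

Multiplying by $Z_{ac}Z_{cb}$ and summing over $c$ gives

$$\mathrm E\big((D_1ZD_1)^2\big)=(ZP_0Z)\circ P+2A^2.$$

Now $ZP_0Z\le\rho(x)\sigma(z)Z$. Also $A^2\le\rho(x)\sigma(z)A$, by (2.1). Therefore

$$\mathrm E\big((\widehat A-A)^2\big)=\frac{(ZP_0Z)\circ P+A^2}{k}\le\frac{2\rho(x)\sigma(z)}{k}A.\tag{3.2}$$

Since $\widehat A\ge0$ has mean $A$, it vanishes almost surely on the kernel of $A$. We may thus work on the range of $A$, where $A$ is invertible.

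Write $\widehat A=A^{1/2}(I+\Delta)A^{1/2}$. For a standard Gaussian vector $\xi$, couple $A^{1/2}\xi$ with $A^{1/2}(I+\Delta)^{1/2}\xi$. As $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$,

$$\mathcal W_2^2\big(N(0,A),N(0,\widehat A)\big)\le\operatorname{tr}(A\Delta^2)=\operatorname{tr}\big(A^{-1}(\widehat A-A)^2\big).$$

Take expectations and use (3.2). ∎

**Theorem 3.1.** *The vector $X$ in (2.6) is centered, its covariance matrix is exactly $K$, and*

$$\mathcal W_2\big(\mathrm{law}(X),N(0,K)\big)\le CB^4\,\frac dk.$$

*Proof.* By (3.1), the sequence $(K_m)$ is a martingale, so $\mathrm{Cov}(X)=\mathrm E\,\widehat K=K$.

Adding the same independent vector to both sides of a coupling does not change its cost. Applying Lemma 3.1 conditionally on the past, and then Lemma 2.4, we get

$$\mathrm E\,\mathcal W_2^2\big(N(0,K_{m-1}),N(0,K_m)\big)\le Cd^2/k^2.$$

By the triangle and Minkowski inequalities,

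$$\Big(\mathrm E\,\mathcal W_2^2\big(N(0,K),N(0,\widehat K)\big)\Big)^{1/2}\le CNd/k.$$

The law of $X$ is the average of the laws $N(0,\widehat K)$, and $\mathcal W_2^2$ is convex in each argument. Since $N\le B^4$, the result follows. ∎

## 4 Bounding the total variation distance

Two centered Gaussian laws are close in total variation only if the relative error between their covariances has a small Frobenius norm. Our compressions do not guarantee this. However, the output is a *mixture* of Gaussian laws whose covariances have the correct mean, and the first-order errors cancel in the mixture. To exploit this we need both $\sigma(x)$ and $\sigma(z)$ to be small. That is why Lemma 2.2 splits from both ends.

Keep the notation of Section 3. In the next two lemmas, $x$ and $z$ satisfy (2.7) and $\rho(z)\le1$. We also fix $\lambda\in(0,1]$ and a matrix $\Sigma\ge A+\lambda I$, and set

$$\Delta=\Sigma^{-1/2}(\widehat A-A)\Sigma^{-1/2},\qquad \theta=\frac{\beta}{\lambda k},\qquad \eta=80\sqrt\theta\,\ln d.$$

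**Lemma 4.1.** *If $\eta\le1$, then $\Pr(\|\Delta\|>\eta)\le d^{-16}$.*

The next bound is quadratic in $\eta$. A direct comparison of the two Gaussian laws would give only $\sqrt d\,\eta$.

**Lemma 4.2.** *Let $\nu$ be the average over $S$ of the laws $N(0,\Sigma+\widehat A-A)$. Then*

$$\mathrm{TV}\big(\nu,N(0,\Sigma)\big)\le4\sqrt d\,\eta^2+d^{-8}.$$

*Proof.* We may assume that $d\eta^4\le1/16$, as the claim is otherwise trivial. Then $\eta\le1/2$. After a linear change of variables, we must compare the average of the laws $N(0,I+\Delta)$ with $\pi=N(0,I)$.

Let $f_\Delta$ be the density of $N(0,I+\Delta)$ with respect to $\pi$, and let

$$f=\mathrm E\big(1_{\|\Delta\|\le\eta}\,f_\Delta\big).$$

By Lemma 4.1, $\int f\,d\pi\ge1-d^{-16}$. We will bound $\int f^2d\pi$.

Let $\Delta'$ be an independent copy of $\Delta$. If both matrices have norm at most $\eta$, a Gaussian integral gives

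$$\int f_\Delta f_{\Delta'}\,d\pi=\det(I-\Delta\Delta')^{-1/2}\le\exp\Big(\tfrac12\operatorname{tr}(\Delta\Delta')+d\eta^4\Big).\tag{4.1}$$

The inequality follows from the series for $\ln\det$ and the bound $|\operatorname{tr}((\Delta\Delta')^j)|\le d\eta^{2j}$.

Fix $\Delta'$ with $\|\Delta'\|\le\eta$, and define

$$H=\Sigma^{-1/2}\Delta'\Sigma^{-1/2},\qquad F=x^T(Z\circ H)x,\qquad F_0=x^T(Z\circ\Sigma^{-1})x.$$

By (3.1),

$$\operatorname{tr}(\Delta\Delta')=\operatorname{tr}\big((\widehat A-A)H\big)=\frac1k\sum_{j=1}^k\big(g_j^TFg_j-\operatorname{tr}F\big).\tag{4.2}$$

The matrix $F_0$ is positive semi-definite, and

$$\operatorname{tr}F_0=\operatorname{tr}(A\Sigma^{-1})\le d,\qquad \|F_0\|\le\frac{\sigma(x)\rho(z)}{\lambda}\le\theta k.$$

Since $-\eta\Sigma^{-1}\le H\le\eta\Sigma^{-1}$, Schur's theorem gives $-\eta F_0\le F\le\eta F_0$. In particular, $\operatorname{tr}\big((\eta F_0-F)(\eta F_0+F)\big)\ge0$. Hence

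$$\|F\|\le\eta\theta k\le k/2,\qquad \|F\|_F^2\le\eta^2\|F_0\|_F^2\le\eta^2\theta kd.$$

A standard Gaussian variable $g$ satisfies $\mathrm E\,e^{c(g^2-1)}\le e^{2c^2}$ for $|c|\le1/4$. Diagonalizing $F$ in (4.2), we obtain

$$\mathrm E\Big(\exp\big(\tfrac12\operatorname{tr}(\Delta\Delta')\big)\,\Big|\,\Delta'\Big)\le\exp\Big(\frac{\|F\|_F^2}{2k}\Big)\le\exp(d\eta^2\theta/2)\le\exp(d\eta^4).$$

The right side of (4.1) is positive, so the restriction $\|\Delta\|\le\eta$ can be dropped when taking its expectation. It follows that

$$\int f^2d\pi\le e^{2d\eta^4}\le1+4d\eta^4,$$

and so

$$\int(f-1)^2d\pi\le4d\eta^4+2d^{-16}.$$

The part of the mixture omitted from $f$ has mass at most $d^{-16}$. The total variation distance is therefore at most $\frac12\big(\int|f-1|\,d\pi+d^{-16}\big)$. By the Cauchy–Schwarz inequality, this is at most $\sqrt d\,\eta^2+d^{-8}$. ∎

**Theorem 4.1.** *Let $\lambda\in(0,1]$, and let $\xi\sim N(0,I)$ be independent of $X$. Then*

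$$\mathrm{TV}\big(\mathrm{law}(X+\sqrt\lambda\,\xi),\,N(0,K+\lambda I)\big)\le CB^8\,\frac{d^{3/2}}{\lambda k^2}.\tag{4.3}$$

*Furthermore, if $CB^6\sqrt{d/\lambda}\,/k\le\gamma\le1$, then with probability at least $1-d^{-3}$,*

$$(1-\gamma)(K+\lambda I)\le\widehat K+\lambda I\le(1+\gamma)(K+\lambda I).\tag{4.4}$$

*Proof.* Let $\nu_m$ be the average of the laws $N(0,K_m+\lambda I)$. Then $\nu_0$ is the target, and $\nu_N$ is the law of $X+\sqrt\lambda\,\xi$.

Condition on all draws made before step $m$. The matrix $\Sigma=K_{m-1}+\lambda I$ satisfies $\Sigma\ge A+\lambda I$. By Lemma 2.4, condition (2.7) holds at this step except with probability $d^{-4}$. Lemma 4.2 and convexity thus give

$$\mathrm{TV}(\nu_m,\nu_{m-1})\le4\sqrt d\,\eta^2+d^{-8}+d^{-4}.$$

As $\ln d\le B$, we have $\eta^2\le CB^4d/(\lambda k^2)$. Moreover $d^{3/2}/(\lambda k^2)\ge d^{-1/2}$, so the last two terms can be absorbed in the constant. Summing over the $N\le B^4$ steps proves (4.3).

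Under the assumption on $\gamma$, we have $B^4\eta\le\gamma/2$. By Lemmas 2.4 and 4.1, except with probability $d^{-4}+Nd^{-16}\le d^{-3}$, every step satisfies

$$(1-\eta)(K_{m-1}+\lambda I)\le K_m+\lambda I\le(1+\eta)(K_{m-1}+\lambda I).$$

Since $(1-\eta)^N\ge1-\gamma$ and $(1+\eta)^N\le1+\gamma$, this proves (4.4). ∎

## 5 The isotropic case

The next lemma reduces (1.1) to Definition 2.1. Its bound involves neither the diameter of the set of sites nor their separation.

**Lemma 5.1.** *Let $V$ be given by (1.1), and let $\alpha\in(0,1/2)$. One can draw a matrix $K$ of product size $B=O(q\ln^2(dq/\alpha))$, with diagonal entries at most $1-\lambda$, such that*

$$\Pr\Big(\max_{i,j}|(K+\lambda I-V)_{ij}|\le\alpha\Big)\ge1-\alpha.$$

The construction uses a quadrature rule for (1.2) with $O(\ln^2(1/\alpha))$ nodes. This rule does not depend on the sites, and we treat it as part of the description of $\varphi$. The rest of the construction takes $B^{O(1)}$ operations.

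**Theorem 5.1.** *Let $s_1,\dots,s_d$ be arbitrary points of $\mathbb R^q$, and let $V$ be given by (1.1). The constant factors below depend only on $\varphi$ and $\omega$.*

*(a) For $\lambda\in[0,1]$ and $\epsilon\in(0,1/2)$, one can generate a vector whose law is within $\epsilon\sqrt d$ of $N(0,V)$ in $\mathcal W_2$, in time*

$$d^{(\omega+1)/2}\,\epsilon^{1-\omega}\,\big(q\ln(d/\epsilon)\big)^{O(1)}$$

*and with storage $d\,\epsilon^{-2}\big(q\ln(d/\epsilon)\big)^{O(1)}$.*

*(b) For $\lambda\in(0,1]$ and $\delta\in(0,1/2)$, one can generate a vector whose law is within $\delta$ of $N(0,V)$ in total variation, in time*

$$\min\big(d^{1.99},\ d^{(3\omega+1)/4}(\ln d)^{O(1)}\big)\,\Big(\frac{q}{\lambda\delta}\Big)^{O(1)}.$$

*Proof.* In both parts, we draw $K$ by Lemma 5.1, run the algorithm of Section 2, and return $X+\sqrt\lambda\,\xi$. The values of $k$ chosen below are at least $256B^3$. If $k>d$, we instead form and factor $K$. This takes $B^{O(1)}d^\omega$ operations and $O(d^2)+B^{O(1)}$ storage, which is within the bounds of Lemma 2.3.

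(a) Take $\alpha=\epsilon^2/(12d)$. For positive semi-definite matrices $A$ and $A'$, the inequality of Powers and Størmer (1970) bounds $\|A^{1/2}-A'^{1/2}\|_F^2$ by the trace norm of $A-A'$. Thus

$$\mathcal W_2^2\big(N(0,A),N(0,A')\big)\le\sqrt d\,\|A-A'\|_F.$$

The squared distance between $N(0,K+\lambda I)$ and $N(0,V)$ is therefore at most $d^{3/2}\alpha$ on the event of Lemma 5.1. It is always at most $2d$. Its expectation is then at most $3d^{3/2}\alpha\le\epsilon^2d/4$.

Let $k$ be the least even integer above $CB^4\sqrt d/\epsilon$, with $C$ large enough. By Theorem 3.1, the additional error given $K$ is at most $\epsilon\sqrt d/2$. Convexity and the triangle inequality give the error bound, and Lemma 2.3 gives the cost.

(b) Take $\alpha=\lambda\delta/(6d)$. Devroye, Mehrabian and Reddad (2018, Theorem 1.1) show that, for positive definite $V$ and $V'$,

$$\mathrm{TV}\big(N(0,V),N(0,V')\big)\le\tfrac32\|V^{-1/2}V'V^{-1/2}-I\|_F.$$

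Since $V\ge\lambda I$, replacing $V$ with $K+\lambda I$ causes an error of at most $\alpha+3d\alpha/(2\lambda)\le\delta/2$.

Let $k$ be the least even integer above $CB^4d^{3/4}/\sqrt{\lambda\delta}$, with $C$ large enough. By (4.3), the additional error is at most $\delta/2$. The two time bounds follow from those of Lemma 2.3, since $d^{1.9895}(\ln d)^{O(1)}=O(d^{1.99})$. ∎

## 6 Examples

In Subsections 6.1 and 6.2, we take $q=d^{o(1)}$ and $Y\sim N(0,V)$, with $V$ given by (1.1).

### 6.1 Comparison with the Markov chain method

Let $h$ be a $\kappa$-Lipschitz function that can be evaluated in $O(d)$ time, and let $v^2=\mathrm{Var}(h(Y))$. Estimate $\mathrm E\,h(Y)$ by averaging $h$ over $n$ independent outputs of Theorem 5.1(a). Coupling each output with an exact sample shows that the root mean square error is at most

$$v/\sqrt n+\kappa\epsilon\sqrt d.$$

Suppose that $\kappa^2d=O(v^2)$. Under this condition, Kahalé (2019) reaches an error equal to any fixed fraction of $v$ with $O(d^2)$ covariance evaluations. In the bound above, constant values of $n$ and $\epsilon$ suffice. The time falls to $d^{1.686+o(1)}$, and the storage is $d^{1+o(1)}$.

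### 6.2 The multivariate normal function and the maximum

Suppose that the nugget is bounded below, as in the temperature model studied by Kahalé. Let $h$ be any Borel function with values in $[0,1]$. Its average over $n$ independent outputs of Theorem 5.1(b) estimates $\mathrm E\,h(Y)$ with mean square error at most $\delta^2+1/(4n)$. No regularity of $h$ is needed.

In particular, $\Pr(Y\le a)$ and $\Pr(\max_iY_i>t)$ can be estimated to any fixed additive accuracy in time $d^{1.99+o(1)}$. The index of the largest coordinate of $Y$ can be sampled in the same time, with any fixed total variation error.

### 6.3 Kriging

Kriging and kernel ridge regression require the solution of $Vx=b$. Computing it to very high precision is quadratically hard under the strong exponential time hypothesis (Backurs, Indyk and Schmidt 2017). With a nugget, moderate precision is cheaper. Write $\|x\|_V^2=x^TVx$.

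**Proposition 6.1.** *Let $\lambda>0$, $\gamma\in(0,1/2)$ and $b\in\mathbb R^d$. In time $d^{(\omega+1)/2}(q\ln d/\lambda\gamma)^{O(1)}$, one can compute $x$ such that, with probability at least $0.9$,*

$$\|x-V^{-1}b\|_V\le\gamma\|V^{-1}b\|_V.$$

*Proof.* Apply Lemma 5.1 with $\alpha=\lambda\gamma/(100d)$, and take $k$ to be a large constant multiple of $B^6\sqrt{d/\lambda}/\gamma$. If $k>d$, solve the system with matrix $K+\lambda I$ directly.

Otherwise, let $\widehat V=\widehat K+\lambda I$. By (4.4), with probability at least $0.95$,

$$(1-\gamma/4)V\le\widehat V\le(1+\gamma/4)V.$$

On this event, $\|\widehat V^{-1}b-V^{-1}b\|_V\le(\gamma/2)\|V^{-1}b\|_V$.

We solve $\widehat Vx=b$ by randomized coordinate descent (Leventhal and Lewis 2010). Starting from $x=0$, each step draws $i$ uniformly and adds $(b-\widehat Vx)_i/\widehat V_{ii}$ to $x_i$. This lowers $\|x-\widehat V^{-1}b\|_{\widehat V}^2$ by $(b-\widehat Vx)_i^2/\widehat V_{ii}$. As $\widehat V_{ii}\le2$ and $\widehat V\ge\lambda I$, the expected squared error contracts by a factor $1-\lambda/(2d)$ at each step. By Markov's inequality, $O(\lambda^{-1}d\ln(1/\gamma))$ steps suffice.

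To perform them quickly, maintain the matrix $H=\sum_ix_i\,y_i^nw_i^T$ for each term of $\widehat K$. Then

$$(\widehat Kx)_i=\sum_{\text{terms}}(y_i^n)^THw_i.$$

Draw the next $k$ indices in advance. Their residuals and the corresponding $k\times k$ submatrix of $\widehat V$ are obtained with $B^{O(1)}$ products of $k\times k$ matrices. The $k$ steps then take $O(k^2)$ operations, and $B^{O(1)}$ further products update the matrices $H$. Each step thus costs $B^{O(1)}k^{\omega-1}$ on average. ∎

### 6.4 Other examples

Models with a different length scale for each variable reduce to (1.1) by rescaling the sites.

Theorems 3.1 and 4.1 also apply without stationarity. For sites in the unit ball, the polynomial covariance $(s_i^Ts_j)^p$ has product size $\max(p,q,2,\lceil\ln d\rceil)$. A random homogeneous polynomial of degree $p=d^{o(1)}$ in $q=d^{o(1)}$ variables can therefore be simulated at $d$ such sites in time $d^{1.686+o(1)}$, with Wasserstein error $\epsilon\sqrt d$ for any fixed $\epsilon$.

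## 7 Conclusion

For the standard isotropic models, approximate simulation at $d$ arbitrary sites takes subquadratic time, even when the dimension is as large as a small power of $d$. The Wasserstein result needs no spectral assumption and keeps the storage nearly linear when $q=d^{o(1)}$. With a nugget, the output is also close to the target in total variation.

These results are asymptotic and assume exact arithmetic. The polynomial in $q$ has not been optimized, the total variation exponent relies on impractical matrix multiplication algorithms, and we report no numerical experiments. We do not know whether nearly linear time is possible in high dimension, or whether the nugget can be removed from Theorem 5.1(b).

## A Proof of Lemma 2.3

Every family that the algorithm computes has width at most $kB^2$. Apart from $B^{O(1)}dk$ elementary operations, the work consists of $B^{O(1)}$ tasks of three kinds:

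- multiplying a $d\times k$ matrix by a $k\times k$ matrix;
- multiplying a $k\times d$ matrix by a $d\times k$ matrix;
- finding an orthonormal basis for the range of a matrix of size at most $kB\times k$.

The last task takes $O((kB)^\omega)$ operations. One selects a maximal independent set of columns (Ibarra, Moran and Hui 1982), and orthonormalizes them using the Cholesky factor of their Gram matrix (Bunch and Hopcroft 1974). Cutting the other products into $k\times k$ blocks gives the first time bound.

For the storage bound, keep only the matrices $Q$, $S_j$ and $G$, and process the indices $i$ in groups of $k$. The vectors belonging to a group can be recomputed from these matrices with $B^{O(1)}$ products of $k\times k$ matrices. Each matrix $b^T\Omega$ is accumulated over the groups, and the rows of $\Omega$ are discarded once used. Recomputation multiplies the time by $B^{O(1)}$.

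Finally, let $\omega(t)$ be the exponent for multiplying an $n^t\times n$ matrix by an $n\times n$ matrix. It is convex in $t$, and it is unchanged when the three dimensions are permuted. Vassilevska Williams et al. (2024) show that $\omega(1.2)<2.537$ and $\omega(1.5)<2.797$. Hence

$$\tfrac34\,\omega(4/3)\le\tfrac34\big(\tfrac59\cdot2.537+\tfrac49\cdot2.797\big)<1.9895.$$

Cutting each dimension $k$ into blocks of length $d^{3/4}$ gives the second time bound for the products. The orthonormalizations also meet it, because $\frac34\cdot2.372<1.9895$. ∎

## B Proof of Lemma 2.4

By (2.1), $\rho(z)\le1$ and $\sigma(z)\le\sigma(w)$. Likewise, $\rho(x)\le\rho(y^{j-1})$ and $\sigma(x)\le\sigma(y^{j-1})$.

Fix $x$. We have $\mathrm E\|Sx_i\|\le\|x_i\|$. Gordon's inequality (Halko, Martinsson and Tropp 2011, Proposition 10.1) gives

$$\mathrm E\|xS^T\|\le\|x\|+\|x\|_F/\sqrt k.$$

As functions of $\sqrt k\,S$, these two norms have Lipschitz constants $\|x_i\|/\sqrt k$ and $\|x\|/\sqrt k$. Let $c=1+1/(4B)$. By Gaussian concentration and (2.2), except with probability $(d+1)e^{-k/(32B^2)}\le2d^{-7}$,

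$$\sqrt{\rho(Sx)}\le c\sqrt{\rho(x)},\qquad \sqrt{\sigma(Sx)}\le c\sqrt{\sigma(x)}+\sqrt{d\rho(x)/k}.\tag{B.1}$$

Suppose that (B.1) holds at every step and that every remainder satisfies $\sigma\le Cd/k$. This fails with probability at most

$$2B^4d^{-7}+12B^2e^{-k/2}\le d^{-4}.$$

Since $c^{2B}\le2$, induction along each term gives $\rho(y^j)\le2$ and

$$\sqrt{\sigma(y^j)}\le\sqrt2\,\big(\sqrt{Cd/k}+B\sqrt{2d/k}\big).$$

This proves (2.7).

For the expectation, let $R$ be the maximum of $\|Sx_i\|/\|x_i\|$ over the non-zero $x_i$. Gaussian concentration and a union bound give

$$\Pr\Big(R>1+\frac{\sqrt{2\ln d}+t}{\sqrt k}\Big)\le e^{-t^2/2},\qquad t\ge0.$$

Thus

$$(\mathrm E\,R^2)^{1/2}\le1+\frac{\sqrt{2\ln d}+\sqrt2}{\sqrt k}\le c.$$

By iteration, the expectation of $\rho(y^j)$ given the decomposition is at most $c^{2B}\le2$. The family $w$ is determined by the decomposition. Therefore $\mathrm E(\rho(x)\sigma(z))\le2\,\mathrm E\,\sigma(w)\le Cd/k$, by Lemma 2.1. ∎

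## C Proof of Lemma 4.1

Let $\ell=20\ln d$, so that $\eta=4\ell\sqrt\theta$. Define

$$M_j=\Sigma^{-1/2}D_jZD_j\Sigma^{-1/2},\qquad M'_j=M_j\,1_{\|D_j\|^2\le4\ell}.$$

Then $\Delta=k^{-1}\sum_j(M_j-\mathrm EM_j)$. Also $M_j\ge0$, $\mathrm EM_j\le I$ and $\|M_j\|\le\theta k\|D_j\|^2$.

The entries of $D_j$ have variance at most 2. Hence $\Pr(\|D_j\|^2>4\ell)\le2de^{-\ell}$ and $\mathrm E\|D_j\|^4\le12d$. By the Cauchy–Schwarz inequality,

$$\|\mathrm E(M_j-M_j')\|\le\theta k\sqrt{24}\,d\,e^{-\ell/2}\le\theta.$$

Set $R=4\ell\theta k$. The independent matrices $Y_j=M'_j-\mathrm EM'_j$ are centered, with $\|Y_j\|\le R$ and $\mathrm E(Y_j^2)\le RI$. For such matrices, the matrix Bernstein inequality (Tropp 2012, Theorem 1.4) gives

$$\Pr\Big(\Big\|\frac1k\sum_jY_j\Big\|\ge t\Big)\le2d\exp\Big(-\frac{kt^2}{2R(1+t/3)}\Big).$$

For $t=\ell\sqrt{12\theta}\le1$, the right side is at most $2de^{-\ell}$. Consequently, except with probability $2d(k+1)e^{-\ell}\le d^{-16}$, we have $M_j=M'_j$ for all $j$ and $\|\Delta\|\le t+\theta\le\eta$. ∎

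## D Proof of Lemma 5.1

We first discretize (1.2). By Markov's inequality, all but $\alpha/4$ of the mass of $\mu$ lies in $O(\ln(1/\alpha))$ dyadic intervals $[b,2b)$.

For every $r$, the function $\tau\mapsto e^{-\tau r^2}$ is bounded by 1 on the complex disc with center and radius $3b/2$. Its Taylor polynomial of degree $n$ at the center therefore has error at most $3^{-n}$ on $[b,2b]$. By Carathéodory's theorem, the restriction of $\mu$ to each interval can be replaced with a positive measure that has at most $n+1$ atoms in $[b,2b]$ and the same moments up to order $n$.

Taking $n=O(\ln(1/\alpha))$ gives $O(\ln^2(1/\alpha))$ nodes $\tau_m$ and weights $p_m\ge0$ such that

$$\sum_mp_m\le1,\qquad \sup_r\Big|\varphi(r)-\sum_mp_me^{-\tau_mr^2}\Big|\le\alpha/2.\tag{D.1}$$

Next we approximate $e^{-t^2}$ by a product of trigonometric polynomials. For an integer $M\ge4$, the Poisson summation formula reads

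$$\sum_{n\in\mathbb Z}e^{-M(t-n)^2}=\sqrt{\pi/M}\sum_{n\in\mathbb Z}e^{-\pi^2n^2/M}\cos(2\pi nt).$$

Let $\psi$ be the right side restricted to $|n|\le M$ and normalized so that $\psi(0)=1$. The omitted terms on the right sum to at most $Ce^{-M}$. The terms on the left, other than the largest, sum to at most $Ce^{-M/4}$. Thus

$$\sup_t\big|\psi(t)-e^{-M\operatorname{dist}(t,\mathbb Z)^2}\big|\le Ce^{-M/4}.\tag{D.2}$$

The coefficients of $\psi$ are positive. Expanding the cosine of a difference therefore gives $\psi(t-t')=a(t)^Ta(t')$, where $a(t)$ is an explicit unit vector in $\mathbb R^{2M+1}$. In particular, $|\psi|\le1$.

Let $J\ge1$ be an integer and let $c_0=(JM)^{-1/2}$. Draw $c_1,\dots,c_J$ independently and uniformly from $[0,c_0]$. Set $c_j'=(c_0^2-c_j^2)^{1/2}$ and

$$\Psi(t)=\prod_{j=1}^J\psi(c_jt)\,\psi(c'_jt).$$

We claim that for each fixed real $t$, with probability at least $1-(2/3)^J$,

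$$|\Psi(t)-e^{-t^2}|\le CJe^{-M/16}.\tag{D.3}$$

If $|c_0t|\le1/2$, then (D.3) follows from (D.2), because $M\sum_j(c_j^2+c_j'^2)=1$.

If $|c_0t|>1/2$, then $e^{-t^2}\le e^{-M/4}$. Moreover, the events $\operatorname{dist}(c_jt,\mathbb Z)\ge1/4$ are independent, and each has probability at least $1/3$. When one of them occurs, (D.2) gives $|\Psi(t)|\le Ce^{-M/16}$. This proves the claim.

Denote by $s_{il}$ the $l$-th coordinate of $s_i$, and define

$$K_{ij}=(1-\lambda)\sum_mp_m\prod_{l=1}^q\Psi\big(\sqrt{\tau_m}\,(s_{il}-s_{jl})\big).$$

Each summand is the Gram matrix of a tensor product of $2qJ$ families of width $2M+1$ with $\rho\le1$. The factor $\sqrt{(1-\lambda)p_m}$ is included in the first family.

Choose $J$ and $M$ to be sufficiently large multiples of $\ln(dq/\alpha)$. By a union bound, (D.3) holds at all the arguments in this formula with probability at least $1-\alpha$. On that event, (D.1) shows that every entry of $K+\lambda I-V$ is at most

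$$\alpha/2+CqJe^{-M/16}\le\alpha$$

in absolute value. The bounds on the diagonal and on the product size follow from the construction. ∎
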